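# Worst-Case Guarantees and Hardness for Partial Optimality in the Linear Ordering Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

A partial optimality method for the linear ordering problem decides efficiently how some pairs of elements are ordered in an optimal solution. We study how many pairs can be decided in the worst case. For $n$ elements and non-negative costs with $c_{ab}+c_{ba}=1$, one closed-form condition decides all but at most $750\,\mathrm{OPT}$ pairs in time $\mathcal O(n^2)$, for all optimal solutions at once. The best earlier bound known to us is $\mathcal O(n\sqrt{\mathrm{OPT}})$. For arbitrary real costs, we prove an analogous bound in terms of the number of pairs that miss a margin, with a factor polynomial in the ratio of the largest cost difference to that margin. Conversely, unless P = NP, no polynomial-time algorithm can always decide even one pair, although it may choose the pair and needs to be right for only one optimal solution. This holds already for non-negative costs with $c_{ab}+c_{ba}=1$ and $\mathrm{OPT}\le(\frac18+\epsilon)\binom n2$. Hence, the linear bound is optimal up to its constant unless P = NP.

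## 1. Introduction

In the linear ordering problem, a finite set is to be arranged in a line, and every pair is charged a cost that depends on which of its elements comes first. We adopt the notation of Stein & Andres (2024):

**Definition 1.1.** Let $A$ be a set of $n$ elements and $P_A=\{ab\in A^2\mid a\ne b\}$. Let $X_A\subseteq\{0,1\}^{P_A}$ consist of the characteristic vectors $x$ of the strict linear orders $<_x$ on $A$. For $c\in\mathbb R^{P_A}$, the *linear ordering problem* is

$$\mathrm{OPT}=\min_{x\in X_A}\varphi_c(x),\qquad \varphi_c(x)=\sum_{ab\in P_A}c_{ab}\,x_{ab}.$$

The instance is *normalized* if $c\ge0$ and $c_{ab}+c_{ba}=1$ for all $ab\in P_A$. A pair $ab$ is *weakly persistent* if $x_{ab}=1$ in some optimal solution, and *strongly persistent* if $x_{ab}=1$ in every optimal solution. An algorithm *decides* $\{a,b\}$ if it outputs one of $ab$ and $ba$, and this pair is weakly persistent.

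Normalized instances include feedback arc set in tournaments and Kemeny rank aggregation. They also arise in machine learning, when $c_{ab}$ is a predicted probability that $b$ belongs before $a$. The value $\mathrm{OPT}$ then measures how far the predictions are from describing one order with certainty.

Stein & Andres (2024) ask whether this NP-hard problem can be solved efficiently in part. They give sufficient conditions for persistency, and observe that these decide nearly all pairs of some instances and nearly none of others. This leaves two questions open. Can one guarantee how many pairs are decided? And when nothing is decided, is this a weakness of the conditions or a property of the problem?

We answer both questions.

Firstly, we give a condition for normalized instances that leaves at most $150\,\varphi_c(y)$ pairs undecided, where $y$ is any feasible solution. This yields $750\,\mathrm{OPT}$ undecided pairs in time $\mathcal O(n^2)$, and $150\,\mathrm{OPT}$ in polynomial time (Theorem 5.1).

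Secondly, we treat arbitrary real costs. Suppose that all differences $|c_{ab}-c_{ba}|$ are at most $(B-1)\tau$, and that some order is preferred by a margin of $\tau$ in all but $k$ pairs. Then all but $\mathcal O(B^6k)$ pairs can be decided in time $\mathcal O(n^2)$ (Theorem 5.2).

Thirdly, we show that no polynomial-time algorithm always decides even one pair of its own choice, unless P = NP. This holds for normalized instances with $\mathrm{OPT}\le(\frac18+\epsilon)\binom n2$ (Theorem 6.1) and, without this bound on $\mathrm{OPT}$, for Kemeny rank aggregation (Corollary 6.8). Under the same assumption, the constant $150$ cannot be lowered below $8$ (Corollary 6.9).

Fourthly, we show that $\Omega(\epsilon^2n^2)$ pairs of a normalized instance can be decided efficiently if $\mathrm{OPT}\le(\frac1{12}-\epsilon)\binom n2$ (Theorem 5.3). Thus, unless P = NP, the ratio $\mathrm{OPT}/\binom n2$ at which all guarantees end lies between $\frac1{12}$ and $\frac18$. We do not determine it exactly.

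The proofs of all lemmas are in Appendix A.

## 2. Related Work

The classical guarantee for partial optimality is due to Nemhauser & Trotter (1975): for vertex cover, all but $2\,\mathrm{OPT}$ variables can be fixed in polynomial time. Theorem 5.1 is a statement of this kind for linear orders.

Existing methods for linear orders are of two types. Methods of the first type test conditions on individual pairs or cuts. These include the improving maps of Stein & Andres (2024), which build on Shekhovtsov (2013), and the majority rules of Milosz & Hamel (2020) and Phung & Hamel (2025). Stein et al. (2026) give conditions for preorders. The number of pairs that such conditions decide has mainly been assessed by experiment.

Methods of the second type come with bounds. The kernels of Bessy et al. (2011) for tournaments and Betzler et al. (2014) for rank aggregation retain $\mathcal O(\mathrm{OPT})$ elements, hence up to quadratically many pairs. Closest to Theorem 5.1 is Lemma 7 of Karpinski & Schudy (2010). For normalized instances, it confines each element to an interval of positions whose length is of the order of $\sqrt{\mathrm{OPT}}$ plus the cost incident to the element. This leaves $\mathcal O(n\sqrt{\mathrm{OPT}})$ pairs undecided. We replace the global term $\sqrt{\mathrm{OPT}}$ by a local one. For $\mathrm{OPT}=\Theta(n)$, the bound drops from $\mathcal O(n^{3/2})$ to $\mathcal O(n)$.

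Our proofs use three known ideas. Moves of single elements are central to Kenyon-Mathieu & Schudy (2007) and Karpinski & Schudy (2010). Conitzer (2006) shows that elements with identical outside comparisons can be made contiguous, and our gathering map is an approximate version of this. Braverman & Mossel (2008) use a covering argument on intervals to bound displacements in a random model.

Regarding hardness, testing the persistency of a *given* pair is complete for parallel access to NP (Hemaspaandra et al., 2005), even for three voters (Madarasi, 2026). This does not constrain an algorithm that chooses its pair. For various NP-complete problems, it is hard to compute a sufficiently large part of a solution (Gál et al., 1999), or a string that is close to a solution (Kumar & Sivakumar, 1999; Feige et al., 2000). These results concern many variables, whereas Theorem 6.1 concerns one. The last step of its proof is the pruning argument known from the study of membership comparable sets (Beigel et al., 1995; Ogihara, 1995).

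## 3. Preliminaries

Let $c^\Delta_{ab}=c_{ab}-c_{ba}$. This is the change in cost when $b<_xa$ is replaced by $a<_xb$. Running times count arithmetic operations. We use two published results on normalized instances:

- Sorting the elements $a$ by increasing $\sum_b c_{ab}$ gives a solution of cost at most $5\,\mathrm{OPT}$ (Coppersmith et al., 2010).
- For every fixed $\epsilon>0$, a solution of cost at most $(1+\epsilon)\mathrm{OPT}$ can be found in polynomial time (Kenyon-Mathieu & Schudy, 2007).

For Lemma 3.1 and in Sections 4 and 5, we fix a *reference order* $y\in X_A$ and name the elements $1,\dots,n$ in this order. An *inversion* of $x\in X_A$ is a pair $\{a,b\}$ with $a<b$ and $b<_xa$. The number of inversions is $\operatorname{inv}(x)$. For $a<b$, let $e_{ab}=e_{ba}=c_{ab}$. Further, let $e(a)=\sum_{b\neq a}e_{ab}$ and $e(S)=\sum_{a\in S}e(a)$. Thus, $e(A)=2\varphi_c(y)$.

**Lemma 3.1.** *Let $c$ be normalized and $x$ optimal. If $x'\in X_A$ differs from $x$ only in pairs that meet $S\subseteq A$, then*

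$$\operatorname{inv}(x)-\operatorname{inv}(x')\le2e(S).$$

In Section 6, we describe costs by arcs. An *arc* $a\to b$ of weight $w$ adds $w$ to $c_{ba}$. It is *violated* by $x$ if $b<_xa$. For a digraph $H$, the least number of arcs violated by an order is $\operatorname{fas}(H)$. We also substitute instances into one another:

**Lemma 3.2.** *Let $c\in\mathbb R^{P_A}$ and $\lambda>0$. For each $v\in A$, let $c^v$ be costs on a non-empty set $A_v$, and let these sets be disjoint. For distinct $a\in A_u$ and $b\in A_v$, define*

$$c^*_{ab}=\begin{cases}c^v_{ab}&\text{if }u=v\\ \lambda c_{uv}/(|A_u||A_v|)&\text{if }u\ne v.\end{cases}$$

*An order is optimal for $c^*$ if and only if its restriction to each $A_v$ is optimal for $c^v$ and its restriction to each transversal of the sets $A_v$ is optimal for $c$.*

## 4. Partial Optimality Conditions

Every condition in this section implies strong persistency. Hence, all resulting assignments hold simultaneously.

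### 4.1. Gathering

Here, $c$ is normalized. We consider a map that collects an interval of the reference order in one place:

**Definition 4.1.** Let $J=\{a,\dots,b\}$ and $x\in X_A$. For $d\in J$, let $\psi(d)$ be the number of inversions of $x$ between $d$ and $A\setminus J$. Let $d_0\in J$ minimize $\psi$. The *gathering map* removes $J$ from $x$ and reinserts it, in increasing order, at the place of $d_0$.

Each element outside $J$ is either smaller or larger than all of $J$. Therefore, an element of $J$ that is placed next to $d\in J$ has exactly $\psi(d)$ inversions with $A\setminus J$.

**Lemma 4.2.** *If $x$ is optimal, then $\sum_{d\in J}(\psi(d)-\psi(d_0))\le2e(J)$.*

Thus, if $e(J)$ is small, most places occupied by $J$ are almost equally good with respect to $A\setminus J$. This allows us to move $a$ and $b$ within $J$ without knowing the rest of $x$:

**Proposition 4.3.** *Let $c$ be normalized, $a<b$ and $J=\{a,\dots,b\}$. If (1) holds, $ab$ is strongly persistent.*

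$$|J|>2e(a)+2e(b)+4\sqrt{e(J)}\tag{1}$$

*Proof.* Let $x$ be optimal. Let $d_k<_x\dots<_xd_1$ be the elements of $J$ that precede $a$ in $x$. Moving $a$ directly before $d_i$ removes $i$ inversions within $J$. It changes the number of inversions between $a$ and $A\setminus J$ from $\psi(a)$ to $\psi(d_i)$. By Lemma 3.1, $i+\psi(a)-\psi(d_i)\le2e(a)$. Hence,

$$\psi(d_i)-\psi(d_0)\ge\max(0,i-2e(a)).$$

Summing over $i$ and applying Lemma 4.2 gives $\frac12\max(0,k-2e(a))^2\le2e(J)$. Thus,

$$k\le2e(a)+2\sqrt{e(J)}.$$

By symmetry, the number $k'$ of elements of $J$ that follow $b$ in $x$ is at most $2e(b)+2\sqrt{e(J)}$. If $b<_xa$, every element of $J$ precedes $a$ or follows $b$. Then $|J|\le k+k'$, contrary to (1). □

### 4.2. Sorting

Here, $c$ is arbitrary. Neighbors in the reference order may now have very different costs, so the gathering argument does not apply. Instead, we sort an interval of the optimal order.

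Fix $\tau>0$ and an integer $B\ge2$ such that $|c^\Delta_{ab}|\le(B-1)\tau$ for all $ab\in P_A$. The pairs in which $y$ misses the margin $\tau$ form the set

$$E_\tau(y)=\{\{a,b\}\mid a<b,\ c^\Delta_{ab}>-\tau\}.$$

Let $f(a)$ be the number of these pairs that contain $a$.

**Definition 4.4.** Let $x\in X_A$, and let $x(a)\in\{1,\dots,n\}$ be the position of $a$ in $x$. For a set $W$ of elements with consecutive positions, the *sorting map* rearranges $W$ in increasing order. An element $a$ *crosses* $t\in\{0,\dots,n\}$ if $a\le t<x(a)$ or $x(a)\le t<a$. Equally many elements cross $t$ in each direction, and we denote this number by $\chi(t)$.

**Lemma 4.5.** *Let $x$ be optimal.*

*(a) If $W$ has consecutive positions, the number of inversions within $W$ is at most $B$ times the number of pairs of $E_\tau(y)$ within $W$.*

*(b) For all $a\in A$, we have $|x(a)-a|\le B(\chi(a)+f(a))$.*

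It remains to bound $\chi$ without knowing $x$. To this end, let

$$\omega(t)=\big|\{d\in A\mid |d-t|<65B^3f(d)\}\big|,\qquad r(a)=Bf(a)+8B^3\omega(a).$$

**Proposition 4.6.** *For every optimal $x$ and every $a\in A$, we have $|x(a)-a|\le r(a)$. In particular, if (2) holds, $ab$ is strongly persistent.*

$$b-a>r(a)+r(b)\tag{2}$$

*Proof.* By Lemma 4.5(b), it suffices to show $\chi(a)\le8B^2\omega(a)$. Choose $t$ so as to maximize $\chi(t)-|t-a|/(2B)$, and let $H=\chi(t)$. Then

$$\chi(a)\le H,\qquad|t-a|\le2BH,\qquad\chi(d)\le H+\frac{|d-t|}{2B}\quad\text{for all }d.$$

We may assume $H>0$. Lemma 4.5(b) gives, for all $d\in A$,

$$|x(d)-d|\le B(H+f(d))+\tfrac12|d-t|.\tag{3}$$

Let $W=\{d\mid t-2BH<x(d)\le t+2BH\}$, so that $|W|\le4BH$. If $d$ crosses $t$, then $|x(d)-d|=|x(d)-t|+|d-t|$, and (3) yields

$$|x(d)-t|+\tfrac12|d-t|\le B(H+f(d)).\tag{4}$$

If $d\in W$, then $|d-t|\le|x(d)-d|+2BH$, and (3) yields $|d-t|\le2B(3H+f(d))$. In both cases,

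$$|d-a|\le2B(4H+f(d)).\tag{5}$$

Let $\eta=1/(8B^2)$. Let $Q$ be the set of those $d$ with $f(d)\ge\eta H$ that cross $t$ or lie in $W$. By (5), each $d\in Q$ satisfies $|d-a|\le(64B^3+2B)f(d)<65B^3f(d)$. Thus, $|Q|\le\omega(a)$, and it suffices to show $|Q|\ge\eta H$.

Suppose $|Q|<\eta H$. By (4), every element outside $Q$ that crosses $t$ lies in $W$. Two elements that cross $t$ in opposite directions form an inversion. So $W$ contains more than $(1-\eta)^2H^2\ge(31/32)^2H^2$ inversions. On the other hand, the number of pairs of $E_\tau(y)$ within $W$ is at most

$$|Q||W|+\tfrac12|W|\,\eta H\le6B\eta H^2.$$

By Lemma 4.5(a), $W$ contains at most $6B^2\eta H^2=\frac34H^2$ inversions. This is a contradiction. □

### 4.3. Extraction

Our last map separates two elements as far as possible. It needs no reference order.

**Definition 4.7.** For $ab\in P_A$, the *extraction map* moves $a$ to the front and $b$ to the end of the order.

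**Proposition 4.8.** *Let $c\in\mathbb R^{P_A}$ and $ab\in P_A$. If (6) holds, $ab$ is strongly persistent.*

$$c^\Delta_{ab}+\sum_{d\in A\setminus\{a,b\}}\max\big(c^\Delta_{ad},\,c^\Delta_{db},\,c^\Delta_{ad}+c^\Delta_{db}\big)<0\tag{6}$$

*Proof.* Apply the extraction map to any $x$ with $b<_xa$. The pair $\{a,b\}$ changes the cost by $c^\Delta_{ab}$. Any other element $d$ contributes $c^\Delta_{ad}$ if $d<_xb$, contributes $c^\Delta_{db}$ if $a<_xd$, and contributes their sum otherwise. By (6), the cost decreases. □

## 5. Efficient Algorithms

We now bound the time for testing the conditions and the number of pairs they leave undecided.

**Gathering.**

**Theorem 5.1.** *Let $c$ be normalized. For every reference order $y$, at most $\frac{448}3\varphi_c(y)$ pairs $a<b$ violate (1). Consequently, all but $750\,\mathrm{OPT}$ pairs can be decided in time $\mathcal O(n^2)$, and all but $150\,\mathrm{OPT}$ pairs in polynomial time. All decisions hold in every optimal solution.*

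*Proof.* If $a<b$ violates (1), then $\frac14|J|\le2e(a)+2e(b)$ or $\frac34|J|\le4\sqrt{e(J)}$.

In the first case, $b-a\le16\max(e(a),e(b))$. We charge the pair to an element attaining this maximum. Each element $d$ is charged at most $32e(d)$ times. So there are at most $64\varphi_c(y)$ such pairs.

In the second case, $|J|^2\le\frac{256}9e(J)$. Among the intervals with this property, repeatedly select a longest remaining one and discard all that meet it. A selected interval of size $s$ discards at most $\sum_{\ell=2}^s(s+\ell-1)\le\frac32s^2$ intervals, including itself. The selected intervals are disjoint. So there are at most $\frac32\cdot\frac{256}9e(A)=\frac{256}3\varphi_c(y)$ such pairs.

The two bounds add up to $\frac{448}3\varphi_c(y)$. Given the prefix sums of $e$, each test of (1) takes constant time, and the root can be avoided by squaring. The consequences follow by computing $y$ with the two algorithms quoted in Section 3, the second with $\epsilon=1/224$. □

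**Sorting.**

**Theorem 5.2.** *Let $c\in\mathbb R^{P_A}$, let $\tau>0$, and let $B\ge2$ be an integer with $|c^\Delta_{ab}|\le(B-1)\tau$ for all $ab\in P_A$. Let $k=\min_{y\in X_A}|E_\tau(y)|$. Then all but $5\cdot10^4B^6k$ pairs can be decided in time $\mathcal O(n^2)$. All decisions hold in every optimal solution.*

*Proof.* Define normalized costs $c'_{ab}=\frac12(1+\operatorname{sign}c^\Delta_{ab})$. The pairs with $|c^\Delta_{ab}|<\tau$ belong to $E_\tau(y)$ for every $y$, so there are at most $k$ of them. Hence, for every $y$,

$$\varphi_{c'}(y)\le|E_\tau(y)|\le\varphi_{c'}(y)+k.$$

The $5$-approximation for $c'$ therefore gives a reference order with $|E_\tau(y)|\le6k$. For this order, $\sum_af(a)\le12k$ and $\sum_a\omega(a)\le130B^3\sum_af(a)$. Thus,

$$\sum_ar(a)\le(B+1040B^6)\cdot12k.$$

A pair that violates (2) satisfies $b-a\le2\max(r(a),r(b))$. There are at most $4\sum_ar(a)\le5\cdot10^4B^6k$ such pairs. Computing $y$, $f$ and $\omega$ and testing (2) takes time $\mathcal O(n^2)$. □

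*Example 1.* Stein & Andres (2024) discuss the costs $c_{ab}=-\log p_{ab}$ for estimated probabilities with $p_{ab}+p_{ba}=1$. Suppose all $p_{ab}\ge\rho>0$, and take $\tau=1$. Then $c^\Delta_{ab}>-1$ implies $c_{ab}>\frac14$, so $k\le4\,\mathrm{OPT}$. Theorem 5.2 leaves $\mathcal O(\log^6(1/\rho)\,\mathrm{OPT})$ pairs undecided.

**Extraction.**

**Theorem 5.3.** *Let $c$ be normalized, $n\ge2$, $\epsilon>0$ and $\mathrm{OPT}\le(\frac1{12}-\epsilon)\binom n2$. Then at least $2\epsilon^2(n-1)^2$ pairs satisfy (6). They can be found in time $\mathcal O(n^3)$.*

*Proof.* The running time is that of enumeration. For the analysis, let the reference order be optimal. Let $a<b$. The term of $d$ in (6) is at most $-1+2e_{ad}+2e_{db}$ if $a<d<b$, at most $1+e_{db}$ if $d<a$, and at most $1+e_{ad}$ if $d>b$. So the left-hand side of (6) is at most $F_{ab}-g_{ab}$, where

$$g_{ab}=2(b-a)-(n-1),$$

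$$F_{ab}=2e_{ab}+2\sum_{a<d<b}(e_{ad}+e_{db})+\sum_{d<a}e_{db}+\sum_{d>b}e_{ad}.$$

Fix an integer $s$ with $0\le s\le3\epsilon(n-1)$. Consider the nested pairs $(a,b)=(i+s,\,n+1-i)$ with $i\ge1$ and $g_{ab}>0$. Their values $g_{ab}$ are $n-2s-1,\ n-2s-5,\ \dots$, so

$$\sum g_{ab}\ge\frac14\binom{n-2s}2\ge\frac14\binom n2-\frac{sn}2.$$

Any $e_{dd'}$ occurs in $F_{ab}$ for at most two of these pairs. If it occurs for two, its coefficient for the inner pair is $1$. Thus, $\sum F_{ab}\le3\,\mathrm{OPT}$.

A pair that violates (6) has $g_{ab}\le F_{ab}$. So the values $g_{ab}$ of the pairs that satisfy (6) sum to at least $3\epsilon\binom n2-\frac{sn}2$. As $g_{ab}\le n$, there are at least $\frac12(3\epsilon(n-1)-s)$ such pairs. Different $s$ give different pairs, and summing over $s$ gives at least $\frac94\epsilon^2(n-1)^2$. □

## 6. Hardness of Partial Optimality

In this section, we show that no efficient method is effective on all instances:

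**Theorem 6.1.** *Let $\epsilon>0$. Suppose a polynomial-time algorithm outputs a weakly persistent pair for every rational normalized instance with $n\ge2$ and $\mathrm{OPT}\le(\frac18+\epsilon)\binom n2$. Then P = NP.*

The usual self-reduction does not prove this. After a pair has been enforced by a large cost, the algorithm can return that pair again. More generally, it can return any pair whose order is evident from the design of a reduction. We therefore construct instances in which every pair, including all auxiliary pairs, can be forced in both directions by information that is hard to compute.

### 6.1. Frames

We begin with a ring of elements whose rotation determines the places of all other elements.

**Definition 6.2.** Let $m\ge1$ and $N=14m$. There is a *ring element* $w_i$ for every $i\in\mathbb Z_N$. For every $j\in\mathbb Z_N$ and $\ell\in\{1,\dots,m\}$, there is a *triple* of elements $a^r_{j\ell}$, $r\in\mathbb Z_3$, with the parameters

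$$t_0=j,\qquad t_1=j+2m+\ell,\qquad t_2=j+5m+2\ell$$

in $\mathbb Z_N$. The element $a^r_{j\ell}$ has the *high slot* $t_r$ and the *low slot* $t_{r-1}-1$.

*Rotation* $i$ is the order $w_i,w_{i+1},\dots,w_{i-1}$ of the ring. In this rotation, *gap* $i$ is the stretch before $w_i$, and *gap* $g\ne i$ is the stretch between $w_{g-1}$ and $w_g$.

*Frame* $i$ is the set of all orders with rotation $i$ in which every triple is placed as follows. If $i\in\{t_0,t_1,t_2\}$, its elements lie in the gaps given by their high slots. Otherwise, they lie in the gaps given by their low slots. Within a gap, the order is arbitrary.

The six slots of a triple are distinct. Their cyclic order is $t_0-1,\,t_0,\,t_1-1,\,t_1,\,t_2-1,\,t_2$.

**Lemma 6.3.** *In time polynomial in $m$, one can compute integer costs of polynomial magnitude whose optimal solutions are exactly the orders in the $N$ frames.*

**Lemma 6.4.** *(a) For any distinct elements $a$ and $b$, there is a frame in all of whose orders $a$ precedes $b$.*

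*(b) The elements $a^0_{j1},\dots,a^0_{jm}$ all lie in gap $j$ in frame $j$. In every other frame, they lie in pairwise distinct gaps.*

### 6.2. Crossing

The constant $\frac18$ comes from a digraph with two halves, each of which can be rotated freely. The halves are close to the circulant digraphs that minimize $\operatorname{fas}$ among Eulerian digraphs (Huang et al., 2013). Four additional vertices allow the two halves to overlap.

**Definition 6.5.** For $h\ge4$, the digraph $G_h$ has the $4h+4$ vertices $\alpha_0,\alpha_1,\beta_0,\beta_1$ and $u_i,v_i$ for $i\in\mathbb Z_{2h}$. Its arcs are

- $u_i\to u_{i+d}$ and $v_i\to v_{i+d}$ for $1\le d\le h-2$,
- $u_{i+1}\to\alpha_s\to u_i$ and $v_{i+1}\to\beta_s\to v_i$ for $i\equiv s \pmod 2$,
- $u_i\to v_{i'}$ for all $i,i'$, and $\beta_s\to\alpha_{s'}$ for all $s,s'$.

Exactly $14h+2$ pairs of vertices are joined by no arc, and all other pairs by one arc.

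**Lemma 6.6.** *We have $\operatorname{fas}(G_h)=h^2+h+1$. For any distinct vertices $a$ and $b$, some order attaining this value places $a$ before $b$.*

### 6.3. Selection

Next, we let a list of NP-complete questions select the frame. An instance $(H,k)$ of feedback arc set is *positive* if $\operatorname{fas}(H)\le k$. Testing this is NP-complete (Karp, 1972). We may assume that $0\le k\le|E(H)|$.

**Proposition 6.7.** *For every $\epsilon>0$, there are a constant $q$ and a polynomial-time algorithm with the following property. Its input is an integer $m>q$ and instances $(H_j,k_j)$, $j\in\mathbb Z_{14m}$, of feedback arc set with $m-q$ vertices each. Its output is a normalized instance on a set $A$ and a map $\iota\colon P_A\to\mathbb Z_{14m}$ such that:*

*(a) $\mathrm{OPT}\le(\frac18+\epsilon)\binom n2$, and the costs have a common denominator that is polynomial in $m$.*

*(b) For all $ab\in P_A$, if the instance with index $\iota(ab)$ is the only positive one, then $ab$ is strongly persistent.*

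*Proof.* Fix $h\ge4$ with $(h^2+14h+9)/(8h^2)\le\frac18+\epsilon$. Let $V$ be the vertex set of $G_h$, let $p=|V|$ and $q=p(p-1)$. Number the pairs in $P_V$ from $1$ to $q$.

*Step 1: Three cost functions.* Take the instance of Lemma 6.3. Replace the element $a^*=a^1_{1m}$ by the set $V$, using Lemma 3.2 with $\lambda=p$ and zero costs within $V$. Call the resulting set $A'$ and the resulting integer costs $c^{(2)}$. The optimal solutions for $c^{(2)}$ are the orders in the frames, where now all of $V$ lies in the gap of $a^*$.

Let $c^{(1)}$ consist of the arcs of $G_h$ with unit weights. Let $Y_i$ be the set of orders in frame $i$ whose restriction to $V$ is optimal for $G_h$. As $V$ lies within one gap, every optimal order of $G_h$ occurs in $Y_i$. The union of the sets $Y_i$ consists of exactly those orders that are optimal for both $c^{(1)}$ and $c^{(2)}$.

The function $c^{(3)}$ has three parts:

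1. For each $j$, the arcs of $H_j$ with unit weights, placed on $a^0_{j,q+1},\dots,a^0_{jm}$.
2. For the $\ell$-th pair $ab\in P_V$, the unit arcs $a\to a^0_{0\ell}\to b$. We call $a^0_{0\ell}$ the $\ell$-th *probe*.
3. For each $i$, a cost $-\kappa_i-k_i$ for placing $w_i$ before $w_{i-1}$, with $\kappa_i$ as defined next.

Consider the minimum of parts 1 and 2 over $Y_i$. By Lemma 6.4(b), the cost of $H_j$ is determined by the frame for $j\ne i$, and the vertices of $H_i$ can be ordered freely. Part 2 involves a disjoint set of $p+q$ elements, so its minimum can be found independently, by enumeration. Hence, the minimum of parts 1 and 2 over $Y_i$ is $\operatorname{fas}(H_i)+\kappa_i$ for an efficiently computable integer $\kappa_i$. Among the frames, only frame $i$ places $w_i$ before $w_{i-1}$. Therefore,

$$\min_{x\in Y_i}\varphi_{c^{(3)}}(x)=\operatorname{fas}(H_i)-k_i.\tag{7}$$

Let $S=|A'|$, let $1/\delta=2S^2(\|c^{(2)}\|_1+\|c^{(3)}\|_1)$, and let

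$$c'=c^{(1)}+\delta c^{(2)}+\delta^2c^{(3)}.$$

The three functions are integral. So minimizing $\varphi_{c'}$ minimizes them lexicographically. Thus, the optimal solutions for $c'$ are the minimizers of $\varphi_{c^{(3)}}$ on $\bigcup_iY_i$. If $(H_j,k_j)$ is the only positive instance, then by (7) they all lie in $Y_j$.

*Step 2: Property (b) for $c'$.* If $a$ and $b$ are not both in $V$, let $\iota(ab)$ be a frame given by Lemma 6.4(a). It can be found by inspecting all frames.

If $ab$ is the $\ell$-th pair of $P_V$, let $\iota(ab)=2m+\ell$. The parameters of the triple of $a^*$ are $1$, $3m+1$ and $7m+1$. So in frame $2m+\ell$, the set $V$ lies in the low slot of $a^*$, which is gap $0$. The $\ell$-th probe lies in its high slot, which is also gap $0$. Every other probe lies in its low slot, which is not gap $0$, and thus violates exactly one of its two arcs. By Lemma 6.6, both arcs of the $\ell$-th probe can be satisfied within $Y_{2m+\ell}$. Hence, every minimizer in $Y_{2m+\ell}$ satisfies both, and places $a$ before $b$.

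*Step 3: Normalization.* Apply Lemma 3.2 to $c'$ with $\lambda=S^2$. Replace every element of $V$ by a copy of the entire instance $(A',c')$, and keep the other elements as singletons. Call the result $(A,c^*)$.

Any two elements of $A$ lie in a common copy or in a common transversal. An optimal solution for $c^*$ restricts to an optimal solution for $c'$ on both. So $\iota$ extends to $P_A$ with property (b).

Between two different copies, $c^*$ equals $c^{(1)}$. By the choice of $\delta$, we have $|c^*_{ab}-c^*_{ba}|\le1$ for all $ab\in P_A$. Thus,

$$c_{ab}=\tfrac12(1+c^*_{ab}-c^*_{ba})$$

is normalized, with the common denominator $2/\delta^2$. As $c-c^*$ is symmetric, $c$ and $c^*$ have the same optimal solutions.

To bound $\mathrm{OPT}$, arrange the copies along an optimal order of $G_h$. By Lemma 6.6, the pairs between different copies cost

$$\big(h^2+h+1+\tfrac12(14h+2)\big)S^2=(h^2+8h+2)S^2.$$

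As $pS\le n\le(p+1)S$, there are at most $\frac p2S^2+(p+1)S^2=(6h+7)S^2$ other pairs. Each costs at most $1$. Finally, $\binom n2\ge\binom p2S^2\ge8h^2S^2$. Now (a) follows from the choice of $h$. □

### 6.4. Elimination

*Proof of Theorem 6.1.* Given $14m$ instances as in Proposition 6.7, run the assumed algorithm on the constructed instance. It returns a weakly persistent pair $ab$. Then $ba$ is not strongly persistent. By Proposition 6.7(b), the instance with index $\iota(ba)$ is not the only positive one. Removing it does not change whether a positive instance is present.

Now let $\Phi$ be a Boolean formula. For any partial assignment, the satisfiability of the restricted formula reduces in polynomial time to an instance of feedback arc set. After adding isolated vertices, all these instances have $m-q$ vertices, for one $m$ that is polynomial in the size of $\Phi$.

We maintain a list of partial assignments such that $\Phi$ is satisfiable if and only if some entry extends to a satisfying assignment. Initially, the list contains the empty assignment. For each variable in turn, replace every entry by its two extensions. Then, while the list has at least $14m$ entries, take $14m$ of them and remove one as described above. The list never has more than $28m$ entries. After the last variable, evaluate $\Phi$ on every entry. This decides satisfiability in polynomial time. □

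**Corollary 6.8.** *Unless P = NP, no polynomial-time algorithm finds, for every profile of rankings of at least two candidates, a pair $ab$ such that $a$ precedes $b$ in some Kemeny ranking.*

*Proof.* By Proposition 6.7(a), the differences $c^\Delta$ of the instances used above can be scaled to even integers of polynomial magnitude. The construction of McGarvey (1953) uses two rankings to change one majority margin by $2$ and no other. So polynomially many rankings realize the scaled values of $-c^\Delta$ as their majority margins. The Kemeny rankings of this profile are the optimal solutions for $c$. □

**Corollary 6.9.** *Let $\epsilon,\theta>0$. Unless P = NP, no polynomial-time algorithm that outputs only weakly persistent pairs decides all but $(8-\epsilon)\mathrm{OPT}$ pairs of every normalized instance with $\mathrm{OPT}\le\theta\binom n2$.*

*Proof.* Choose $\epsilon'>0$ with $(8-\epsilon)(\frac18+\epsilon')<1$. Take a normalized instance with $n_0\ge2$ elements and $\mathrm{OPT}\le(\frac18+\epsilon')\binom{n_0}2$. Append new elements one by one, each with cost $0$ for following an earlier element and cost $1$ for preceding it, until $\theta\binom n2\ge\binom{n_0}2$. This preserves $\mathrm{OPT}$, and optimal solutions restrict to optimal solutions. The algorithm would leave fewer than $\binom{n_0}2$ pairs undecided. So it would decide a pair of the original instance, and Theorem 6.1 applies. □

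## 7. Conclusion

For normalized instances of the linear ordering problem, the number of pairs that efficient partial optimality must leave undecided is $\Theta(\mathrm{OPT})$ in the worst case, unless P = NP. The upper bound is attained by a single condition, in time linear in the number of costs. The lower bound holds because deciding even one pair is hard. Our constants are not optimized, and we have not tested the conditions numerically. It remains open to determine the best constant between $8$ and $150$, to locate the threshold between $\frac1{12}$ and $\frac18$, and to settle whether Theorem 6.1 holds for unweighted tournaments.

## A. Proofs

*Proof of Lemma 3.1.* Creating an inversion $\{a,b\}$ raises the cost by $1-2e_{ab}\le1$. Removing it lowers the cost by $1-2e_{ab}$. Every removed inversion meets $S$. Hence,

$$0\le\varphi_c(x')-\varphi_c(x)\le\operatorname{inv}(x')-\operatorname{inv}(x)+2e(S).\qquad\square$$

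*Proof of Lemma 3.2.* Let $T$ be a uniformly random transversal. Then

$$\varphi_{c^*}(x)=\sum_{v\in A}\varphi_{c^v}(x|_{A_v})+\lambda\,\mathbb E\,\varphi_c(x|_T).$$

Concatenating optimal orders of the sets $A_v$ along an optimal order of $A$ minimizes all terms, for all $T$, at once. So an order is optimal if and only if it minimizes each of them. □

*Proof of Lemma 4.2.* After gathering, there is no inversion within $J$, and every element of $J$ has $\psi(d_0)$ inversions with $A\setminus J$. So the number of inversions drops by at least $\sum_{d\in J}(\psi(d)-\psi(d_0))$. Apply Lemma 3.1 with $S=J$. □

*Proof of Lemma 4.5.* Suppose a map reverses $D$ pairs of $x$, and all but $F$ of these are inversions outside $E_\tau(y)$. The cost changes by at most $-\tau(D-F)+(B-1)\tau F$. As $x$ is optimal, $D\le BF$.

For (a), apply this to the sorting map, which reverses exactly the inversions within $W$.

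For (b), move $a$ to position $a$. This reverses $D=|x(a)-a|$ pairs.

If $x(a)<a$, a reversed pair $\{a,d\}$ that is not an inversion has $x(d)\le a<d$. There are at most $\chi(a)$ such $d$.

If $x(a)>a$, a reversed pair $\{a,d\}$ that is not an inversion has $d<a\le x(d)$. At most one such $d$ has $x(d)=a$. At most $\chi(a)-1$ have $x(d)>a$, because $a$ itself crosses $a$ in the same direction.

In both cases, $F\le\chi(a)+f(a)$. □

*Proof of Lemma 6.3.* Let $D=3N+1$. For an element $a$ of a triple, let $\pi_a(g)=0$ if $g$ is a slot of $a$, and $\pi_a(g)=D$ otherwise. For all $g\in\mathbb Z_N$, let

$$c_{aw_g}=0,\qquad c_{w_ga}=\pi_a(g+1)-\pi_a(g)+1.$$

In every triple, add the arcs $a^0\to a^1\to a^2\to a^0$ with weight $D$. There are no costs between different triples.

Suppose the ring is in rotation $i$. If $a$ follows exactly $t\in\{0,\dots,N\}$ ring elements, its cost against the ring telescopes to

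$$\pi_a(i+t)+t-\pi_a(i).$$

The last term does not depend on $t$, and we disregard it while optimizing one triple. We say that $a$ occupies the label $i+t\in\mathbb Z_N$. There are three cases.

- Some element does not occupy one of its slots. This costs $D$, and at least one arc is violated. The total is at least $2D$.
- All elements occupy slots, some high and some low. Then, for some $r$, the element $a^r$ occupies $t_r$ and $a^{r+1}$ occupies $t_r-1$. The cyclic order of the triple is thus $a^{r+1},a^r,a^{r+2}$, and two arcs are violated. The total is at least $2D$.
- All elements occupy their high slots, or all occupy their low slots. The cyclic order is $a^0,a^1,a^2$, and one arc is violated. The total is at most $D+3N<2D$.

So only the last case is optimal. In this case, $t=N$ is worse than $t=0$, which has the same label. The cost of the high slots minus that of the low slots is

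$$\sum_{r\in\mathbb Z_3}\Big(\big((t_r-i)\bmod N\big)-\big((t_r-1-i)\bmod N\big)\Big).$$

This equals $3-N<0$ if $i\in\{t_0,t_1,t_2\}$, and $3$ otherwise. Hence, given rotation $i$, the minimizers of the costs defined so far are exactly the orders in frame $i$. Let $\mu_i$ be their total cost, including the disregarded terms.

Let $R$ be the sum of the absolute values of all costs defined so far, so that $|\mu_i|\le R$. Let $M=3R+1$, and add the arcs $w_{i-1}\to w_i$ with weight $M-\mu_i$. Rotation $i$ violates only the arc $w_{i-1}\to w_i$, so every order in every frame costs $M$. An order of the ring that is not a rotation violates at least two of these arcs, and leads to a cost of at least $2(M-R)-R>M$. □

*Proof of Lemma 6.4.* (a) An element $a^r$ of a triple lies in the foremost gap both in frame $t_r$ and in frame $t_{r-1}-1$. So it precedes all ring elements in these frames. The ring element $w_g$ precedes all other ring elements in frame $g$.

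Next, we place $w_g$ before $a^r$.

- If $g$ is not a slot of $a^r$, take frame $g$.
- If $g=t_r$, take frame $t_r-1$. There, $w_g$ is the second ring element, and $a^r$ lies in gap $t_{r-1}-1$, which is not one of the first two gaps.
- If $g=t_{r-1}-1$, take frame $t_{r+1}$. There, $a^r$ lies in gap $t_r$. Starting from $t_{r+1}$, the index $t_{r-1}-1$ comes before $t_r$.

Finally, let $a$ and $b$ be distinct elements of triples. The cyclic distance between the two slots of $a^r_{j\ell}$ is $2m+\ell+1$ for $r=1$, is $3m+\ell+1$ for $r=2$, and is $5m+2\ell-1$ for $r=0$. These $3m$ numbers are distinct and less than $N/2$. So the set of the two slots determines $r$, $\ell$ and $j$. Hence, $a$ has a slot $g$ that is not a slot of $b$. In frame $g$, the element $a$ lies in the foremost gap and $b$ does not.

(b) In frame $j$, all these elements lie in their high slot $j$. The $2m$ numbers $2m+\ell$ and $5m+2\ell$ are distinct modulo $N$. So in any other frame, at most one of the elements lies in gap $j$. The others lie in their low slots $j+5m+2\ell-1$, which are distinct and differ from $j$. □

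*Proof of Lemma 6.6.* We first consider only the vertices $u_i$, $\alpha_0$ and $\alpha_1$.

The arcs $u_i\to u_{i+d}$ with $2\le d\le h-2$ are partitioned into the $h(h-3)/2$ directed cycles

$$u_i\to u_{i+d}\to u_{i+h}\to u_{i+h+d}\to u_i.$$

Every order violates at least one arc of each cycle. A rotation of $u_0,\dots,u_{2h-1}$ violates exactly one.

For a given order, let $\Delta(t)$ be the number of even indices minus the number of odd indices among the first $t$ vertices $u_i$. Suppose $\alpha_0$ follows exactly $t$ of the $u_i$, and $\alpha_1$ follows exactly $t'$ of them. Then they violate $h+\Delta(t)$ and $h-\Delta(t')$ arcs, respectively.

Let $J$ be the set of the $u_i$ between $\alpha_0$ and $\alpha_1$. If $J$ contains all or none of the $u_i$, then $\Delta(t)=\Delta(t')$. Otherwise, split $J$ into maximal runs along the cycle $u_0\to u_1\to\dots\to u_0$. Parities alternate along a run, so there are at least $|\Delta(t)-\Delta(t')|$ runs. After each run, the cycle leaves $J$ and returns to it. Each such excursion contains a violated arc, because $J$ is an interval of the order of the $u_i$. So in all cases, this cycle and the arcs at $\alpha_0,\alpha_1$ account for at least $2h$ violations together.

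In total, at least $K=h(h-3)/2+2h$ arcs are violated. If $t,t'\in\{0,2h\}$, at least $K+1$ arcs are violated, as the cycle always has a violated arc.

For a rotation, $\Delta$ vanishes at even arguments and has one constant value $\pm1$ at odd arguments. So one of $\alpha_0,\alpha_1$, which we call $\alpha$, violates $h-1$ arcs when it follows an odd number of the $u_i$. The other, called $\alpha'$, violates $h$ arcs when it follows an even number. Every such placement attains $K$. Each of $\alpha_0,\alpha_1$ plays the role of $\alpha$ in $h$ of the rotations. The same holds for the $v_i$, with vertices $\beta$ and $\beta'$.

If both parts attain $K$, some $\alpha_s$ precedes some $u_i$, and some $v_{i'}$ precedes some $\beta_{s'}$. Then $u_i\to v_{i'}$ and $\beta_{s'}\to\alpha_s$ cannot both be satisfied. Hence,

$$\operatorname{fas}(G_h)\ge2K+1=h^2+h+1.$$

Let $u^1,\dots,u^{2h}$ and $v^1,\dots,v^{2h}$ be arbitrary rotations, and consider the orders

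$$\beta',\ u^1,\ \alpha,\ u^2,\dots,u^{2h},\ v^1,\dots,v^{2h-1},\ \beta,\ v^{2h},\ \alpha',\tag{8}$$

$$u^1,\dots,u^{2h-1},\ \beta',\ v^1,\ \beta,\ \alpha,\ u^{2h},\ \alpha',\ v^2,\dots,v^{2h}.\tag{9}$$

Both attain $K$ in each part. In addition, (8) violates only $\beta\to\alpha$, and (9) violates only $u^{2h}\to v^1$. So both are optimal.

By the choice of the rotations, (9) places any $v_{i'}$ before any $u_i$. The orders (8) cover all remaining pairs. They realize both orders of any two vertices $u_i$ and of any two vertices $v_i$, and they place every $u_i$ before every $v_{i'}$. Either $\beta_s$ can be first, and either $\alpha_s$ can be last. Finally, either $\alpha_s$ can precede any given $u_i$, $v_i$ or $\beta_{s'}$, and either $\beta_s$ can follow any given $u_i$ or $v_i$. □
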